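\documentclass[times,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Certifying the Manifold Hypothesis via Regression on Local PCA Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quadratic embedding (\textbf{QE}) estimator finds the dimension of a manifold by regressing trailing local principal components on leading ones. Its theory presupposes the manifold. We prove a converse for every distribution with bounded support, using Gaussian neighborhoods with randomly displaced centers and an observable design factor $\kappa\in[0,1]$. If the average of $\kappa R^2$ over logarithmic scales has lower limit at least $\rho>1/2$, the data lie on countably many $C^{1,\alpha}$ manifolds for every $\alpha<2\rho-1$. Both the threshold and the exponent are sharp. The reason is an exact law: on a $C^{1,\alpha}$ manifold with a positive H\"older density, the decay exponent of the local PCA error is the scale average of $2R^2+B$, where $B$ is a Breusch--Pagan statistic. The law yields a finite-sample certificate that is valid without any geometric assumption. On closed $d$-dimensional $C^s$ manifolds, $1<s\le2$, with such a density, the certificate selects $d$ and guarantees that most of the distribution is within $n^{-s/d+\epsilon}$ of boundedly many smooth patches. In fixed coordinates, the law and the certificate extend to every polynomial degree.
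\end{abstract}

\end{frontmatter}

\section{Introduction}

The \emph{manifold hypothesis} asserts that data in $\R^p$ concentrate near a smooth manifold of dimension $d<p$. Methods for finding $d$ include \textbf{Local PCA} \cite{FO}, the nearest-neighbor estimators \textbf{MLE} \cite{LB} and \textbf{TwoNN} \cite{Facco}, and the curvature-adjusted \textbf{CA-PCA} \cite{GO}. Each returns a number whether or not a manifold is present. Statistical guarantees, from the minimax bounds of \cite{KRW} to the recent analysis of density derivatives in \cite{CLY}, typically begin by assuming one.

Bi and Lafaye de Micheaux \cite{BL} introduced a method that also reports how well a manifold model fits. Their quadratic embedding estimator (\textbf{QE}) regresses a trailing local principal component on a quadratic function of the leading ones. They show that its $F$-statistic separates $d$ from smaller candidates under a local quadratic model. Their conclusion asks for diagnostic statistics that would indicate when a richer model is appropriate.

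This raises the question of what a good fit proves. The coefficient of determination $R^2$ is a ratio of two residual variances at one scale. It does not say that either variance is small, and a fractal can have a substantial $R^2$ at most scales. We show that it nevertheless measures smoothness, and that the dividing value is one half in every dimension.

The closest results come from two directions. Fefferman, Mitter and Narayanan \cite{FMN} give a distribution-free test of the manifold hypothesis by searching over manifolds of prescribed volume and reach. Choi \cite{Choi} derives manifold structure and a dimension estimator from geometric hypotheses on the support. In geometric measure theory, following Jones \cite{Jones}, decay of local PCA errors implies rectifiability \cite{AT} or $C^{1,\alpha}$ rectifiability \cite{Gh} under density conditions. Multiscale SVD \cite{LMR} uses such decay to estimate dimension. In these multiscale results the decay is assumed or measured across scales. Here it is deduced from regression diagnostics, and no density condition is needed.

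The contributions are the following.
\begin{itemize}
\item \textbf{A certificate for arbitrary distributions.} A score built from $R^2$ and the Breusch--Pagan statistic \cite{BP} forces any boundedly supported distribution to lie near smooth patches (Theorem~\ref{thm:cert}). The score may be computed on the sample itself (Theorem~\ref{thm:sample}).
\item \textbf{An exact law.} On closed $C^{1,\alpha}$ manifolds with positive H\"older densities, the averaged score equals the decay exponent of the residual. The certificate therefore succeeds, and only at the true dimension, without a pointwise curvature condition (Theorem~\ref{thm:power}).
\item \textbf{A sharp threshold.} A design-adjusted $R^2$ whose scale average stays above one half implies manifold structure. An average of one half does not (Corollary~\ref{cor:half} and Theorem~\ref{thm:sharp}).
\end{itemize}

Our statistic differs from that of \cite{BL} in using Gaussian weights, displaced centers and all trailing components. The proofs use Eldan's stochastic localization \cite{Eldan}, whose covariance and eigenvalue equations are standard, together with Wilson's multishift coupling \cite{Wilson} and Whitney's extension theorem. The link to regression is that the eigenvalue repulsion term of stochastic localization is, up to the design factor, an explained sum of squares.

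Section~2 fixes the geometric setting, and Section~3 defines the certificate and states its properties. Section~4 evaluates it on extremal examples, and Section~5 concludes. Proofs are in the appendix.

\section{Manifold Geometry}

\subsection{Local Graphs}

Throughout, $\mu$ is a Borel probability measure on the closed unit ball of $\R^p$, and $1\le d<p$ is a candidate dimension. In particular, $\mu$ may be an empirical measure.

A function is of class $C^s$ if its derivatives up to order $\lceil s\rceil-1$ are bounded and those of that order are H\"older with exponent $s-\lceil s\rceil+1$. Thus $C^{1+\alpha}=C^{1,\alpha}$. Let $\mathcal M(s,C)$ be the class of unions of at most $C$ \emph{patches}
\[
\{O(z,g(z)):z\in\R^d,\ |z|\le1\},
\]
where $O$ is orthogonal and $g:\R^d\to\R^{p-d}$ has $C^s$ norm at most $C$.

\subsection{Neighborhoods and Coordinates}

A \emph{window} with center $y$ and bandwidth $h$ is the probability measure
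\[
\mu_{y,h}(dx)\propto\exp\big(-|\xi-y|^2/(2h^2)\big)\,\mu(dx),
\]
where $\xi=\xi(x)$ is specified below. We write $\av{\cdot}$ for its expectation. Two designs are treated together. Each has predictors $z\in\R^d$, responses $w\in\R^{p-d}$ and a degree $k$.
\begin{itemize}
\item[(P)] \textbf{PCA coordinates.} Here $\xi=x$ and $k=2$. The covariance of the window has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The first $d$ centered principal components form $z$, and the others form $w$. These coordinates change with the window.
\item[(F)] \textbf{Fixed coordinates.} Here $x=(z,w)$ in one orthonormal frame, $\xi=z$, and $k\ge2$ is arbitrary. This is ordinary local polynomial regression.
\end{itemize}

\section{Design of the Certificate}

\subsection{Regression Diagnostics}

Let $\Pi_j$ be the orthogonal projection in $L^2(\mu_{y,h})$ onto polynomials in $z$ of degree at most $j$, applied componentwise. Define
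\begin{equation}\label{eq:stats}
\begin{gathered}
\eps=w-\Pi_{k-1}w,\qquad N=\av{|\eps|^2},\\
R^2=\frac{\av{|\Pi_k\eps|^2}}{N},\qquad
B=\frac{\big|\av{|\eps|^2(\xi-\av\xi)}\big|^2}{2h^2N^2}.
\end{gathered}
\end{equation}
In design (P), $\eps=w$ and $N=\sum_{j>d}\lambda_j$. Then $R^2$ is the coefficient of determination of the multivariate quadratic model of \cite{BL}. The quantity $B$ is the Breusch--Pagan statistic per observation, with the nominal design variance $h^2$. It measures how strongly the size of the residual varies across the window, and $B\le2/h^2$.

We set $R^2=B=0$ if $N=0$, or if $\lambda_d=\lambda_{d+1}$ in design (P). All windows are equivalent to $\mu$. Hence $N=0$ in one window only if $\mu$ lies exactly on a plane or polynomial graph, and then $N=0$ in all of them.

\subsection{The Design Factor and the Score}

A parabola fits three clusters almost perfectly, so $R^2$ must be discounted when the predictors are poorly distributed. Call a window \emph{spread} if
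\begin{equation}\label{eq:spread}
\av{P(z)^2}\ge\tfrac12\,\E\,P(\av z+hG)^2,\qquad G\sim\mathcal N(0,I_d),
\end{equation}
for every polynomial $P$ of degree less than $k$. In design (P) this says $\lambda_d\ge h^2/2$.

For a spread window, let $\kappa$ be the largest number in $[0,1]$ such that
\begin{equation}\label{eq:kappa}
\sum_{l=1}^d\av{(\Pi_{k-1}(z_lq))^2}\ \ge\ \kappa\,k h^2\av{q^2}
\end{equation}
for every polynomial $q(z)$ of degree at most $k$ with $\Pi_{k-1}q=0$. For other windows, and at a tie $\lambda_d=\lambda_{d+1}$ in design (P), let $\kappa=0$.

Computing $\kappa$ is a generalized eigenvalue problem in the moments of $z$. If $z$ is Gaussian with covariance $h^2I_d$, then $q$ is a Hermite polynomial of degree $k$ and $\Pi_{k-1}(z_lq)=h^2\partial_lq$. In that case \eqref{eq:kappa} is an equality with $\kappa=1$.

The \emph{score} of a window is
\[
S(y,h)=\kappa\,(kR^2+B).
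\]
Draw $X\sim\mu$ and an independent standard Brownian motion $\beta$. At bandwidth $h$, use the center $y(h)=\xi(X)+\beta(h^2)$, which is displaced from the data point on the scale of the bandwidth. Write $N(h)$ for the residual variance of this window, and put
\[
I(h)=\int_h^1S(y(r),r)\,\frac{dr}{r}.
\]
For a level $s$, a slack $K\ge0$ and a resolution $h_0\in[0,1)$, define the event
\[
\mathcal E=\big\{I(h)\ge s\log(1/h)-K\ \text{ for all }h\in(0,1]\text{ with }h\ge h_0\big\}.
\]
We call $\pi(\mu)=\P(\mathcal E)$ the \emph{certified fraction}. Algorithm~\ref{alg:cert} estimates it for an empirical measure $\mu_n$.

\begin{algorithm}[H]
\caption{Regression certificate}\label{alg:cert}
\begin{algorithmic}[1]
\State \textbf{Input:} sample $x_1,\dots,x_n$; candidate $d$; parameters $s,K,h_0$
\For{each Monte Carlo repetition}
\State Draw a sample point and a Brownian path
\State Compute $\kappa$, $R^2$ and $B$ in the windows $(y(h),h)$, $h_0\le h\le1$
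\State Record whether $\mathcal E$ occurs
\EndFor
\State \Return the proportion of repetitions in which $\mathcal E$ occurs
\end{algorithmic}
\end{algorithm}

\subsection{Properties}

Unless stated otherwise, the results hold for both designs.

\begin{proposition}[The score forces the residual to decay]\label{prop:decay}
For every $\mu$, $\gamma\in(0,1)$ and $\ell>0$, with probability at least $1-2e^{-\ell}$,
\[
\sqrt{N(h)}\le\exp\Big(\frac{\ell}{2\gamma}-(1-\gamma)I(h)\Big)\qquad\text{for all }h\in(0,1].
\]
\end{proposition}

\begin{theorem}[Certificate for an arbitrary distribution]\label{thm:cert}
Let $1<s'<s\le k$ with $s'$ not an integer, and let $K\ge0$ and $\delta>0$. There is $C=C(p,k,s,s',K,\delta)$ with the following property. For every $\mu$, every $h_0\in[0,1)$ and every Borel set $A$, some $M\in\mathcal M(s',C)$ satisfies
\[
\mu\{x\in A:\dist(x,M)\le Ch_0^{s'}\}\ \ge\ \P(X\in A,\ \mathcal E)-\delta .
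\]
\end{theorem}

\begin{corollary}[The threshold one half]\label{cor:half}
Suppose that $k\rho>1$ and that, almost surely on $\{X\in A\}$,
\begin{equation}\label{eq:avg}
\liminf_{h\to0}\frac1{\log(1/h)}\int_h^1(\kappa R^2)(y(r),r)\,\frac{dr}r\ \ge\ \rho .
\end{equation}
Then for every $s'\in(1,k\rho)$, countably many $d$-dimensional $C^{s'}$ manifolds cover $\mu$-almost all of $A$. In design (P), any $\rho>1/2$ thus gives $C^{1,\alpha}$ manifolds for all $0<\alpha<2\rho-1$.
\end{corollary}

The constant in Theorem~\ref{thm:cert} does not depend on $\mu$ or $h_0$. The theorem can therefore be applied directly to a sample.

\begin{theorem}[Finite-sample validity]\label{thm:sample}
Fix $s,s',K,\delta$ as in Theorem~\ref{thm:cert}. There is $C=C(p,k,s,s',K,\delta)$ such that the following holds for every $\mu$, every $n$ and all $h_0,\eta\in(0,1)$. With probability at least $1-\eta$ over $n$ independent draws from $\mu$, some $M\in\mathcal M(s',C)$ satisfies
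\[
\mu\{x:\dist(x,M)\le Ch_0^{s'}\}\ \ge\ \pi(\mu_n)-\delta-\sqrt{\frac{Ch_0^{-d}+\log(1/\eta)}{n}} .
\]
\end{theorem}

It remains to show that the certificate succeeds on manifolds. Say that $\mu$ follows the \emph{manifold model} of smoothness $s_*\in(1,k]$ in the following cases.
\begin{itemize}
\item[(P)] The measure $\mu$ has a positive H\"older density on a compact $d$-dimensional $C^{s_*}$ submanifold without boundary.
\item[(F)] The predictor $z$ has a positive H\"older density on a closed cube, and $w=g(z)$ for some $g\in C^{s_*}$ that is not a polynomial of degree less than $k$ there.
\end{itemize}

\begin{theorem}[Exact law and power]\label{thm:power}
Assume the manifold model of smoothness $s_*$.
\begin{enumerate}
\item[(a)] Almost surely, as $h\to0$, we have $\kappa\to1$ and
\[
\int_h^1(kR^2+B)\,\frac{dr}{r}\ \sim\ \log\frac1{\sqrt{N(h)}}\ \ge\ (s_*-o(1))\log\frac1h .
\]
\item[(b)] Let $h_0=h_n\to0$ with $h_n\ge n^{-b}$ for some $b<1/d$. Let $\mu_n$ be the empirical measure of $n$ independent draws, each of which may be moved within the unit ball by at most $h_n^{s_*}$. For every $s\in(1,s_*)$ and $\delta>0$ there is $K$ such that $\pi(\mu_n)\ge1-\delta$ with probability tending to one.
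\item[(c)] In design (P), in the setting of (b), the certified fraction of every other candidate dimension tends to zero in probability, for every fixed $K$.
\end{enumerate}
\end{theorem}

With $h_n=n^{-b}$ and unperturbed data, Theorems~\ref{thm:sample} and~\ref{thm:power} certify a distance of order $n^{-bs'}$ for most of the mass. The exponent can be taken arbitrarily close to $s_*/d$. For $s_*=2$ this limit is the exponent of the minimax Hausdorff rate for noiseless manifold estimation \cite{AL}.

In design (F), these results give a diagnostic of the kind requested in \cite{BL}. A scale average of $\kappa R^2$ above $(k-1)/k$ at degree $k$ certifies more than $k-1$ derivatives, piece by piece.

\section{Evaluation}

We test the hypotheses of Corollary~\ref{cor:half} on two explicit families, both in design (P). The first shows that its constants cannot be improved.

\begin{theorem}[Sharpness]\label{thm:sharp}
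For all $1\le d<p$ and $\rho\in[1/2,1)$, there is a measure $\mu$ that satisfies \eqref{eq:avg} almost surely and gives mass zero to every $d$-dimensional $C^{s'}$ manifold with $s'>2\rho$. For $\rho=1/2$ it gives mass zero to every $d$-dimensional continuously differentiable manifold.
\end{theorem}

The measure lives on the graph of a lacunary series. On a proportion $\rho$ of the scales it looks like a parabola, and its residual shrinks like $h^2$. This accounts for the exponent $2\rho$.

The second family shows that some control of the design is necessary.

\begin{proposition}[The design factor cannot be dropped]\label{prop:cantor}
For $d=1$ and $p=2$, there is a measure for which the scale average of $R^2$ tends to $1$ almost surely, and which gives mass zero to every continuously differentiable one-dimensional submanifold.
\end{proposition}

\section{Conclusion}

Regression on local PCA coordinates can establish manifold structure as well as estimate its dimension. On manifolds, the scale average of $2R^2+B$ is the decay exponent of the local PCA error. After a design correction, it gives a valid lower bound on smoothness for every boundedly supported distribution.

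The results have limits. The certified set is a union of patches, and we make no claim about its global topology. The constants depend on $p$ and have not been optimized. Degrees above two are treated only in fixed coordinates, and discretization of the integral $I(h)$ is not analyzed. We do not know the sharp threshold for nearest-neighbor windows with a single response, as implemented in \cite{BL}.

\section*{Appendix A: Proofs of Theoretical Properties}

\subsection*{A.1 Evolution of the Residual}

Put $t=h^{-2}$ and $\tau=\log(1/h)$, so that $dt=2h^{-2}d\tau$. By time inversion,
\[
Y_t:=t\,y(t^{-1/2})=t\,\xi(X)+\tilde\beta_t
\]
for a standard Brownian motion $\tilde\beta$. Let $\mathcal F_t$ be the filtration of $Y$. By Bayes' rule, the conditional law of $X$ given $\mathcal F_t$ is the window $\mu_{y(h),h}$. For bounded $f$, the average $\av f$ is therefore a martingale. The filtering equation \cite{LS,Eldan} states that
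\begin{equation}\label{eq:filter}
d\av f=\av{f\,(\xi-\av\xi)}\cdot dW_t
\end{equation}
for an $\mathcal F_t$-Brownian motion $W$.

Call a window \emph{regular} if the design is (F), or if it is (P) and $\lambda_d>\lambda_{d+1}$. On regular windows define
\begin{align}
D&=\sum_{l\le d}\av{|\Pi_{k-1}(z_l\eps)|^2}&&\text{in (F)},\label{eq:DF}\\
D&=\sum_{j>d}\lambda_j^2+\sum_{i\le d<j}\ \sum_{l\le p}\frac{T_{ijl}^2}{\lambda_i-\lambda_j}&&\text{in (P)},\label{eq:DP}
\end{align}
where $T$ is the third central moment tensor in PCA coordinates.

\begin{lemma}\label{lem:ito}
Suppose $N>0$. There is a continuous process $U$, nondecreasing in $\tau$, such that $dU\ge S\,d\tau$ always and
\[
dU=\Big(\frac{D}{h^2N}+B\Big)d\tau\qquad\text{on regular windows}.
\]
Fix $h_1\le1$, $\gamma\in(0,1)$ and $\ell>0$, and put $\Delta U=U(h)-U(h_1)$. With probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:law}
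\Big|\tfrac12\log\frac{N(h_1)}{N(h)}-\Delta U\Big|\le\gamma\,\Delta U+\frac{\ell}{2\gamma}\qquad\text{for all }h\le h_1 .
\end{equation}
\end{lemma}

\begin{proof}
In (P), $N$ is the infimum of $\av{\dist(x,L)^2}$ over affine $d$-planes $L$. In (F), it is the infimum of $\av{|w-P(z)|^2}$ over polynomials of degree less than $k$. As an infimum of martingales, $N$ is a supermartingale. It is continuous and at most $1$, so
\[
dN=N\,d\mathfrak m-dV
\]
for a continuous local martingale $\mathfrak m$ and a continuous nondecreasing process $V$. We claim that on regular windows
\begin{equation}\label{eq:dN}
dN=\av{|\eps|^2(\xi-\av\xi)}\cdot dW-D\,dt .
\end{equation}

In (F), choose a basis $\phi$ of the polynomials of degree less than $k$, modulo those that vanish $\mu$-almost everywhere. Its Gram matrix $\Gamma$ is invertible in every window. Under a perturbation $\Delta$ of the moments, $N$ changes by
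\[
\Delta(|\eps|^2)-\sum_j\Delta(\phi\eps_j)^\top\Gamma^{-1}\Delta(\phi\eps_j)
\]
up to third order. Since $\av{\phi\eps_j}=0$, It\^o's formula and \eqref{eq:filter} give \eqref{eq:dN}.

In (P), \eqref{eq:filter} gives $d\Sigma=\sum_lT_{\cdot\cdot l}\,dW_l-\Sigma^2dt$ for the covariance $\Sigma$. Near a matrix with $\lambda_d>\lambda_{d+1}$, the function $N$ is smooth. Its second-order increment in the eigenbasis is
\[
\sum_{j>d}\Delta_{jj}-\sum_{i\le d<j}\frac{\Delta_{ij}^2}{\lambda_i-\lambda_j}.
\]
It\^o's formula, applied on the open set of regular times, again gives \eqref{eq:dN}.

In (P), keep only the terms with $l\le d$ in the triple sum of \eqref{eq:DP}, and replace $\lambda_i-\lambda_j$ by $\lambda_i$. Since $\av{z_l\eps}=0$, the result is the right side of \eqref{eq:DF}. In both designs $\Pi_{k-1}(z_l\eps)=\Pi_{k-1}(z_l\Pi_k\eps)$. Applying \eqref{eq:kappa} to the components of $\Pi_k\eps$ therefore gives
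\[
D\ge\kappa\,kh^2NR^2 .
\]

Define $dU=dV/(2N)+d[\mathfrak m]/4$. On regular windows, \eqref{eq:dN} gives the stated formula, and hence $dU\ge S\,d\tau$. Elsewhere $S=0$. By It\^o's formula,
\[
\tfrac12\,d\log N=\tfrac12\,d\mathfrak m-dU .
\]
Start $\mathfrak m$ from zero at bandwidth $h_1$. Apply the maximal inequality to the supermartingales $\exp(\pm\gamma\mathfrak m-\gamma^2[\mathfrak m]/2)$. With probability at least $1-2e^{-\ell}$, we get $|\mathfrak m|\le\gamma[\mathfrak m]/2+\ell/\gamma$ at all times. Since $[\mathfrak m]\le4\Delta U$, this proves \eqref{eq:law}.
\end{proof}

Proposition~\ref{prop:decay} follows on taking $h_1=1$, because $N(1)\le1$ and $\Delta U\ge I(h)$.

\subsection*{A.2 Proof of Theorem~\ref{thm:cert}}

We first treat $h_0>0$. Fix exponents
\[
s'<s_2<s_1<\min(s,\lceil s'\rceil),
\]
and let $m_*$ be the largest integer with $2^{-m_*}\ge h_0$. Let $m_0\ge1$ be the least integer with $sm_0\log2>K$. A constant $m_1>m_0$ will be chosen below. If $m_*\le m_1$, the conclusion is trivial for large $C$, so assume $m_*>m_1$. If $N=0$, then $\mathcal E$ is empty, so also assume $N>0$.

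\emph{Step 1: a sequence of compatible fits.}
For $m_0\le m\le m_*$, decrease the bandwidth from $1$ until either $I$ reaches $sm\log2-K$ or $h$ reaches $2^{-m}$. Call the resulting bandwidth $\sigma_m$. Then $\sigma_m^{-2}$ is a stopping time bounded by $4^m$, and $\sigma_{m+1}\le\sigma_m$.

On $\mathcal E$ we have $I(\sigma_m)=sm\log2-K$, and this value is attained for the first time. Hence $S>0$ at bandwidths arbitrarily close to $\sigma_m$. Being spread is a closed condition, so the window at $\sigma_m$ is spread.

Choose measurably a best fit in that window. It is an affine plane $L_m$ in (P), and a polynomial $P_m$ of degree less than $k$ in (F). Let $e_m(x)$ be its error, namely $\dist(x,L_m)$ or $|w-P_m(z)|$. The fit depends only on $(Y_t)_{t\le4^m}$.

By optional sampling, both $e_m(X)^2$ and $\av{e_m^2}_{\sigma_{m+1}}$ have conditional mean $N(\sigma_m)$ at time $\sigma_m^{-2}$. Apply Markov's inequality at level $Cm^2N(\sigma_m)$, and Proposition~\ref{prop:decay} with $(1-\gamma)s=s_1$. On $\mathcal E$, outside an event of probability $\delta/4$, we obtain
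\begin{equation}\label{eq:errors}
N(\sigma_m),\quad e_m(X)^2,\quad\av{e_m^2}_{\sigma_{m+1}}\ \le\ Cm^2\,4^{-ms_1}
\end{equation}
for all $m$ for which the terms are defined.

In (P), let $\theta_m$ be the largest principal angle between $L_m$ and $L_{m+1}$. At bandwidth $\sigma_{m+1}$ we have $\av{e_m^2}\ge\lambda_d\sin^2\theta_m$ and $\lambda_d\ge4^{-m-1}/2$. Thus
\[
\theta_m\le Cm\,2^{-m(s_1-1)} .
\]
Take $m_1$ so large that these bounds sum to at most $1/10$ over $m\ge m_1$. From now on, let $(z,w)$ denote orthonormal coordinates parallel and normal to $L_{m_1}$, with origin $0$. Each $L_m$ with $m\ge m_1$ is the graph of an affine map $P_m$ of slope at most $1/2$.

In (F), write $Z=z(X)$. The conditional mean minimizes squared error, so
\[
\E\frac{|Z-\av z_{\sigma_m}|^2}{\sigma_m^2}
\le\E\frac{|Z-y(\sigma_m)|^2}{\sigma_m^2}
\le\E\sup_{1\le t\le4^m}\frac{|\tilde\beta_t|^2}{t}\le Cm .
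\]
The last step is Doob's inequality on each interval $[4^j,4^{j+1}]$. Outside a further event of probability $\delta/4$, we therefore have $|Z-\av z_{\sigma_m}|\le Cm^2\sigma_m$ for all $m$. By \eqref{eq:errors} and \eqref{eq:spread}, the coefficients of
\[
u\mapsto(P_{m+1}-P_m)(\av z_{\sigma_{m+1}}+\sigma_{m+1}u)
\]
are at most $Cm2^{-ms_1}$. Similarly, $\av{|P_{m_0}|^2}_{\sigma_{m_0}}\le1$ bounds the coefficients of $P_{m_0}$.

Powers of $m$ are absorbed by passing from $s_1$ to $s_2$. In both designs, writing $X=(z,w)$, we conclude for $m\ge m_1$ and all multi-indices $\nu$ that
\begin{equation}\label{eq:chain}
|w-P_m(z)|\le C2^{-ms_2},\qquad
|\partial^\nu(P_{m+1}-P_m)(z)|\le C2^{-m(s_2-|\nu|)} .
\end{equation}
This constant does not depend on $m_1$. The derivatives of $P_{m_1}$ at $z$ are bounded by a constant that may depend on $m_1$.

\emph{Step 2: nearby points receive the same fits.}
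We construct the paths $Y$ for all starting points at once, using the layered multishift coupling of \cite{Wilson}. Put $t_{-1}=0$, and put $t_j=4^j$ for $j\ge0$. Given $X=x$, the normalized increments
\[
\frac{Y_{t_j}-Y_{t_{j-1}}}{t_j-t_{j-1}}
\]
are independent with laws $\mathcal N(\xi,v_j^2I)$, where $v_j\ge2^{-j}$. The Brownian bridges between these times are independent of the increments and do not involve $x$.

A standard normal variable is the product of a $\chi_3$ variable $\zeta$ and an independent uniform variable on $[-1,1]$. For each $j$ and each coordinate, independently draw $\zeta$ and a uniformly shifted grid of spacing $2v_j\zeta$. Round that coordinate of $\xi$ to the nearest grid point. The rounded vector has law $\mathcal N(\xi,v_j^2I)$, and we use it as the $j$th normalized increment. All points use the same grids and bridges, denoted by $\omega$.

Let $r_m=2^{-m}/m^2$. Since $\E\zeta^{-1}<1$, the probability that some rounding with $j\le m$ is nonconstant on the closed ball of radius $r_m$ about $\xi$ is at most
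\[
p\,r_m\sum_{j\le m}2^j\le\frac{2p}{m^2}.
\]
Take $m_1$ so large that these probabilities sum to at most $\delta/2$ over $m\ge m_1$.

By Fubini's theorem, we can fix $\omega$ and a set $A'\subset A$ with
\[
\mu(A')\ge\P(X\in A,\ \mathcal E)-\delta
\]
that has two properties. First, the fits $P_m^x$ of each $x\in A'$ satisfy the conclusions of Step~1. Second, if $x,x'\in A'$ and $|\xi-\xi'|\le r_m$ with $m_1\le m\le m_*$, then their fits agree up to index $m$.

\emph{Step 3: extension.}
Partition $\xi$-space into cubes of diameter $r_{m_1}$. Boundedly many meet the unit ball. Fix one. Its points of $A'$ share the fit of index $m_1$, and hence the coordinates $(z,w)$. Choose among them a maximal set whose $\xi$-distances exceed $r_{m_*}$, and call it the net.

Let $J_x$ be the Taylor polynomial of $P_{m_*}^x$ at $z$ of degree $\lfloor s'\rfloor$. Sum \eqref{eq:chain} from $m$ to $m_*$ when $|\nu|<s_2$, and from $m_1$ to $m$ when $|\nu|>s_2$. This shows that $J_x$ has bounded coefficients and that
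\begin{equation}\label{eq:jet}
\sup_{|u-z|\le2^{-m}}|P_m^x(u)-J_x(u)|\le C2^{-ms_2}\qquad(m_1\le m\le m_*).
\end{equation}

For distinct net points $x,x'$, choose $m\in[m_1,m_*)$ with $r_{m+1}<|\xi-\xi'|\le r_m$. Then $P_m^x=P_m^{x'}$. We claim that $|z-z'|\ge r_{m+1}/2$. This is clear in (F). In (P), since $s_2>1$, a large enough $m_1$ gives
\[
|w-w'|\le\tfrac12|z-z'|+2C2^{-ms_2}\le\tfrac12|z-z'|+\tfrac14|x-x'| ,
\]
so that $|x-x'|\le2|z-z'|$.

By \eqref{eq:jet}, $|J_x-J_{x'}|\le C2^{-ms_2}$ on the ball of radius $2^{-m-1}$ about $z$. Equivalence of norms on polynomials now gives, for $|\nu|<s'$,
\[
|\partial^\nu(J_x-J_{x'})(z)|\le C2^{-m(s_2-|\nu|)}\le C|z-z'|^{s'-|\nu|}.
\]
Whitney's theorem \cite[Ch.~VI, Thm.~4]{Stein} states that bounded jets satisfying these inequalities are the jets of a function $g$ whose $C^{s'}$ norm is at most a constant multiple of $C$.

Every $x\in A'$ in the cube has a net point $x'$ with $|\xi-\xi'|\le r_{m_*}$. The two share $P_{m_*}$, so
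\[
|w-g(z)|\le|w-P_{m_*}(z)|+|P_{m_*}(z)-J_{x'}(z)|+|J_{x'}(z)-g(z)|\le Ch_0^{s'} .
\]
One patch for each cube proves the theorem for $h_0>0$.

For $h_0=0$, apply this result along positive resolutions tending to zero. The corresponding events all contain $\mathcal E$. By the Arzel\`a--Ascoli theorem, a subsequence of the resulting sets converges in Hausdorff distance to some $M\in\mathcal M(s',C)$. The required bound holds for every neighborhood of $M$, and hence for the closed set $M$. \qed

\subsection*{A.3 Proofs of Corollary~\ref{cor:half} and Theorem~\ref{thm:sample}}

For the corollary, it suffices to treat noninteger $s'$. Choose $s\in(s',k\rho)$ and $h_0=0$. Since $S\ge k\kappa R^2$, condition \eqref{eq:avg} gives $\P(X\in A,\mathcal E)\to\mu(A)$ as $K\to\infty$. Apply Theorem~\ref{thm:cert} along $K\to\infty$ and $\delta\to0$.

For Theorem~\ref{thm:sample}, Theorem~\ref{thm:cert} applied to $\mu_n$ gives $M\in\mathcal M(s',C)$ with
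\[
\mu_n\{\dist(x,M)\le Ch_0^{s'}\}\ge\pi(\mu_n)-\delta .
\]
Bounded sets of $C^{s'}$ functions on the unit ball of $\R^d$ have sup-norm entropy $O(\epsilon^{-d/s'})$ at accuracy $\epsilon$ \cite{KT}. Hence $\mathcal M(s',C)$ has a deterministic Hausdorff $h_0^{s'}$-net of cardinality $\exp(C'h_0^{-d})$. Replace $M$ by a nearest element of the net. Hoeffding's inequality and a union bound over the $(C+1)h_0^{s'}$-neighborhoods of the net elements finish the proof. \qed

\subsection*{A.4 Proof of Theorem~\ref{thm:power}}

Call a window \emph{central} if
\[
|y-\xi_0|\le h(\log(1/h))^{1/4}
\]
for some point $x_0$ of the manifold, where $\xi_0=\xi(x_0)$. In (F), we restrict $\xi_0$ to a compact subset of the open cube, whose mass can be arbitrarily close to one. By the law of the iterated logarithm, all windows on the path with $h\le h_1$ are central with probability as close to one as desired, once $h_1$ is small. For $\mu_n$ and large $n$, the same holds in the range $h_n\le h\le h_1$.

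\emph{Step 1: the design is nearly Gaussian.}
Let $E$ be the tangent space at $x_0$ in (P), and let $E=\R^d$ in (F). Let $\varphi$ be the density. For a monomial $F$ of degree at most $2k$, put
\[
f(x)=F\big((\xi-\xi_0)/h\big)\,e^{-|\xi-y|^2/(2h^2)} .
\]
Points with $|\xi-\xi_0|>h\log(1/h)$ contribute less than any power of $h$. On the remaining points, the density differs from $\varphi(x_0)$ by $O(h^c)$ for some $c>0$. In (P), this part of the manifold is a graph over $E$ with height $O(h^{1+c})$ and Jacobian $1+O(h^c)$. Thus, after reducing $c$, uniformly on central windows,
\begin{equation}\label{eq:mom}
h^{-d}\!\int f\,d\mu=\varphi(x_0)\int_EF(u)\,e^{-|u-(y-\xi_0)/h|^2/2}\,du+O(h^c).
\end{equation}

With probability tending to one, \eqref{eq:mom} also holds for $\mu_n$, uniformly for $h\ge h_n$. Indeed, $|f|\le C\log^kn$ and $\int f^2d\mu\le Ch^d\log^{2k}n$. Bernstein's inequality on a polynomially fine net of $(x_0,y,h)$ bounds the normalized sampling error by $n^{-c}\le h^c$, because $nh^d\ge n^{1-bd}$. The same argument bounds the empirical mass within distance $2h\log(1/h)$ of $\xi_0$ by $C(h\log(1/h))^d$. Moving the points by at most $h^{s_*}$ therefore adds an error of at most $h^{s_*-1-o(1)}$.

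For $F=1$, the main term of \eqref{eq:mom} is $h^{o(1)}$, so we may normalize. The centered moments of $\xi/h$ up to order $2k$ then converge uniformly to those of a standard Gaussian on $E$. In (P), the leading PCA subspace converges to $E$.

Near the Gaussian, both sides of \eqref{eq:kappa} depend continuously on the moments. Hence $\kappa\to1$, and the left side of \eqref{eq:kappa} equals $(1+o(1))kh^2\av{q^2}$ uniformly in $q$.

Use the tangent plane, or the Taylor polynomial of $g$, as a competitor in the definition of $N$. Since $s_*\le k$, the moment bounds give
\begin{equation}\label{eq:Nup}
N\le C\av{|\xi-\xi_0|^{2s_*}}+Ch^{2s_*}\le Ch^{2s_*}\log^k(1/h).
\end{equation}

\emph{Step 2: the score accounts for all of the decay.}
In (F), Step~1 gives $D/(h^2N)=kR^2+o(1)$. In (P), we have $\lambda_i-\lambda_j=(1+o(1))h^2$ for $i\le d<j$. The terms discarded in the proof of Lemma~\ref{lem:ito} satisfy
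\[
\sum_{j>d}\lambda_j^2\le N^2=o(h^2N),\qquad
\sum_{i\le d}\sum_{j,l>d}T_{ijl}^2\le N\av{|z|^2|\eps|^2}=o(h^4N).
\]
The second bound uses Cauchy--Schwarz and the convergence of fourth moments. So $D/(h^2N)=2R^2+o(1)$ here too.

Given $\eta>0$, we can therefore choose $h_1$ so that on central windows with $h\le h_1$,
\begin{equation}\label{eq:sandwich}
S\,d\tau\le dU\le\big((1+\eta)S+\eta\big)\,d\tau .
\end{equation}
At the fixed bandwidth $h_1$, central windows have density bounded below with respect to the underlying measure. The unweighted residual variance of $\mu$ is positive, and that of $\mu_n$ converges to it. Hence $N(h_1)$ is bounded below by a positive constant.

Combine \eqref{eq:law}, \eqref{eq:Nup} and \eqref{eq:sandwich}. On an event of probability arbitrarily close to one,
\[
\Big|I(h)-\tfrac12\log\frac1{N(h)}\Big|\le C(\gamma+\eta)\log\frac1{N(h)}+C',
\]
where $C$ is absolute for $\gamma,\eta\le1/2$, and $C'$ does not depend on $h$ or $n$. Taking $\gamma$ and $\eta$ small and using \eqref{eq:Nup} proves (b). Letting them tend to zero and using $\kappa\to1$ proves (a).

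\emph{Step 3: other candidates.}
For a candidate $j>d$, Step~1 gives $\lambda_j=o(h^2)$. Small central windows are then not spread, and $S=0$.

For $j<d$, the residual variance is at least $\lambda_d\sim h^2$. The first $j$ components are asymptotically Gaussian up to fourth moments, and all third central moments are $o(h^3)$. Thus $R^2\to0$ and $B\to0$ uniformly.

In both cases $I(h_n)=o(\log(1/h_n))$ on paths whose small windows are central. On those paths $\mathcal E$ fails for large $n$, which proves (c). \qed

\subsection*{A.5 Proof of Theorem~\ref{thm:sharp}}

Put $s=2\rho\in[1,2)$ and $\omega_j=2^{j^2}$, and let
\[
g(u)=\sum_{j\ge1}\omega_j^{-s}\cos(\omega_ju),
\]
with partial sums $g_j$. Let $\mu$ be the law of $(Z,g(Z_1),0)$, with $Z$ uniform on $[0,1]^d$. A dilation into the unit ball does not affect the claims.

\emph{The scale average.}
Set $A_j=\omega_j^{2-s}$ and $L_j=2^{\sqrt j}$. By the Borel--Cantelli lemma, almost surely $|g_j''(Z_1)|\ge j^{-2}A_j$ for large $j$. Also $|g_j'|\le j$. Consider the bandwidths
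\begin{equation}\label{eq:range}
L_j\,\omega_j^{-1}(\omega_j/\omega_{j+1})^{s/2}\ \le\ h\ \le\ (L_j\omega_j)^{-1}.
\end{equation}
These intervals have logarithmic density $s/2=\rho$. In this range,
\[
A_jh\le\omega_jh\le1/L_j,\qquad\omega_{j+1}^{-s}\le A_jh^2/L_j^2 .
\]
For large $j$, the center is within $jh$ of $X$. Points with $|z-Z|>j^2h$ then have total window mass smaller than any power of $h$. On the others, with $\Delta=z_1-Z_1$,
\[
g(z_1)=g_j(Z_1)+g_j'(Z_1)\Delta+\tfrac12g_j''(Z_1)\Delta^2+O(j^6A_jh^2/L_j).
\]

Pass to tangent and normal coordinates $(u,v)$ of the graph of $g_j$ at $Z$. For a constant $C$, the expansion becomes
\[
v=au_1^2+O(j^C|a|h^2/L_j),\qquad j^{-C}A_j\le|a|\le CA_j .
\]
These points lie within $j^Ch/L_j$ of their images on the tangent plane under the linearized parametrization, which preserves uniformity. Since $L_j$ exceeds every power of $j$, the centered moments of $u/h$ converge to those of a standard Gaussian.

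The covariance between $u$ and $v$ is $O(j^C|a|h^3)$, so the PCA plane makes an angle $O(j^C|a|h)$ with the tangent plane. Up to centering and rotation, the leading components are therefore $u+O(j^Ch/L_j)$. The only nonzero trailing component is $(1+o(1))v$ plus an affine function of $u$ of slope $O(j^C|a|h)$.

It follows that $N=(2+o(1))a^2h^4$, while the quadratic regression leaves variance $o(a^2h^4)$. Thus $\kappa R^2\to1$ uniformly on \eqref{eq:range}, which proves \eqref{eq:avg}.

\emph{Smoother manifolds are null.}
Suppose that a manifold as in the statement has positive mass. We may assume $s'<2$. By the area formula, the points at which its projection to the first $d$ coordinates is singular project to a null set. The inverse function theorem and Fubini's theorem then give a function $f$ on an interval, as smooth as the manifold, that equals $g$ on a set $E$ of positive measure.

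Near a density point of $E$, for each large $j$, we can find $u$ such that $u$ and $u\pm\pi/\omega_j$ lie in $E$ and $|\cos(\omega_ju)|\ge1/2$. Consider the second difference of $g$ at these three points. Terms after the $j$th contribute zero by periodicity. The $j$th contributes at least $2\omega_j^{-s}$ in absolute value. The earlier terms contribute $O(\omega_{j-1}^{2-s}\omega_j^{-2})=o(\omega_j^{-s})$.

The second difference of $f$ is $o(\omega_j^{-s})$ if $f\in C^{s'}$ with $s'>s$. The same is true if $s=1$ and $f$ is continuously differentiable. This is a contradiction. \qed

\subsection*{A.6 Proof of Proposition~\ref{prop:cantor}}

Let $V_j$ be independent and uniform on $\{(-1,0),(0,1),(1,0)\}$, and put $X=\sum_{j\ge1}V_j/\omega_j$, with $\omega_j$ and $L_j$ as above. The bandwidths
\[
L_j/\omega_{j+1}\le h\le1/(L_j\omega_j)
\]
have logarithmic density one. Almost surely, for large $j$, such a window puts all its mass on points that share $V_1,\dots,V_j$ with $X$, apart from an amount smaller than any power of $1/\omega_{j+1}$. The weight is nearly constant on those points.

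After centering and multiplication by $\omega_{j+1}$, the moments of the window therefore converge to those of the three-point law. Its first principal component is the horizontal coordinate, which takes three distinct values. The quadratic fit is exact and its design matrix is invertible, so $R^2\to1$.

On a compact embedded continuously differentiable arc, any three sufficiently close points are nearly collinear. For large $j$, the arc thus meets at most two of the three subclusters of each cluster of level $j$. Its mass is at most $C(2/3)^j$ for all $j$, and hence zero. \qed

\end{document}
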